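# Local Update-Spline-Smoothing Can Diverge Under Periodic Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Update-spline-smoothing learns a look-up table by incrementing or decrementing the queried entry and then applying a cubic spline smoother. A passive learner cannot choose its queries, so this paper asks whether the table stays bounded for every order of queries. With global smoothing it does. With the two fixed-point methods of local smoothing it does not. This holds for every smoothing parameter and every window radius r ≥ 1, once the table is longer than a constant multiple of r.

If all points outside the window are fixed, a periodic query sequence drives every entry of a sufficiently high initial table to +∞, although every update is a decrement. If three points on each side are fixed, the smoothing alone is exponentially unstable under a suitable periodic sequence. Both results cover the table size and window radius of the original simulations.

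## 1 Introduction

Heiss 1994 [1] proposed to learn a one-dimensional input-output-map from the sign of the output error, and to fill the "adaptation holes" by smoothing after each update. Global smoothing slowly erases regions which are not visited. He therefore recommended smoothing only a window around the query, with fixed points outside the window providing a smooth transition. The stability of this local algorithm was supported by simulations with random queries.

The queries of a real plant need not be random. Three questions are considered, for an arbitrary order of queries:

1. Does the table stay bounded under global smoothing? (Yes, section 4.)
2. Does it stay bounded if all points outside the window are fixed? (Not for long tables, section 5.1.)
3. Is the recommended smoother, with three fixed points on each side, at least stable by itself? (Not for long tables, section 5.2.)

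The closest general results are positive. The perceptron cycling theorem (Block and Levin 1970 [2]) bounds error-correcting updates made in any order, and the first answer is essentially an instance of it. Meshulam 1996 [3] proved boundedness for orthogonal projections onto finitely many affine subspaces in any order. Bauschke and Tung 2025 [4] and Reem and Censor 2026 [5] extended his result. These theorems use one norm for all steps. They do not apply to local smoothing, where the update works in the Euclidean norm and the smoother at best reduces a roughness seminorm. Heiss 1997 [6] later presented a different method, tent roof tensioning. No earlier answer to questions 2 and 3 is known to the author.

It is well known that switching between stable systems can cause instability (Liberzon and Morse 1999 [7]) or reverse a drift (Parrondo's paradox, Harmer and Abbott 1999 [8]). Relaxation methods can also diverge when they use outdated values (Chazan and Miranker 1969 [9]). The new result is that the local spline algorithms themselves diverge, with current values, a constant target and correct error signs.

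## 2 Motivation

An old way of lifting a heavy beam is to rock it on two neighboring supports. A weight on the left end tilts the beam about the left support, and the right support can be raised. The weight is then moved to the right end and the left support is raised. The beam climbs, although it is only ever pushed down.

A table which lies above its target behaves like this beam. Take 100 points and window radius 5, and query repeatedly

2, 8, 14, 20, 26, 32, 38, 44 and 56, 67, 78, 89, 100.

The windows cover every point except 50, which acts as the support. Each queried point carries one weight. The lever arms add up to 216 on the left and to 140 on the right, so point 51 rises. The mirrored queries leave 51 untouched and lift 50. Section 5.1 turns this picture into a proof. Section 5.2 uses the same two supports without any weights.

## 3 The Algorithm and Its Three Smoothers

Let $u(k)\in\mathbb R^n$ be the stored table and $u^*$ the target. The sampling interval is 1, since another interval only rescales the smoothing parameter $p>0$. A query $j=j(k)$ is followed by the update

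$$u(k^+)=u(k)+\xi(k)\,e_j . \tag{1}$$

Unless stated otherwise, the sign rule with increment $c>0$ is used:

$$\xi(k)=c\ \mathrm{sign}\,(u^*_j-u_j(k)). \tag{2}$$

Let $v^TKv=\int s''^2$, where $s$ is the natural cubic spline through the points $(i,v_i)$ (de Boor 1978 [10]). The matrix $K$ is *admissible* in the following sense: it is symmetric, positive semidefinite and invariant under reversal of the table, and its null space consists of the straight lines.

Fix a radius $r\ge1$ and write

$$R=r+1,\qquad w=2r+1,\qquad W_j=\{j-r,\dots,j+r\}\cap\{1,\dots,n\}.$$

The new table $u(k+1)$ is the minimizer $v$ of

$$\|v-u(k^+)\|^2+p\,v^TKv \tag{3}$$

in one of three versions:

- **(G)** Global: $v$ is unrestricted ([1], section 5).
- **(A)** All outside points fixed: $v=u(k^+)$ outside $W_j$ ([1], section 7.1.1).
- **(T)** Three fixed points: as in (A), but the spline in the penalty passes only through the window and the next three points on each side ([1], section 7.1.2).

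For (T) only the *interior queries* $r+4\le j\le n-r-3$ will be used. The treatment of the table ends therefore plays no role.

The matrix displayed in eq. (16) of [1] appears to have a diagonal 2 where the integral gives 4. Section 5.2 uses the integral. Sections 4 and 5.1 hold for every admissible $K$, and so for both matrices.

## 4 Global Smoothing

The following adaptation of the cycling theorem [2] is included for comparison.

**Proposition** *With (G) and eq. (2), the table is bounded for every initial table and every query sequence.*

**Proof:** Write $u=\ell+z$, where $\ell$ is the regression line of $u$. The smoother $(I+pK)^{-1}$ fixes lines and strictly contracts their orthogonal complement. Hence $z(k)$ is bounded. Let $\ell^+$ be the next regression line. Since $\xi u_j\le\xi u_j^*$, the numbers $\xi\ell^+_j$ are bounded above.

Let $\tau^i$ be a line of unit norm vanishing at $i$. On the plane of lines define the norm $\nu(\ell)=\max_i|\langle\ell,\tau^i\rangle|$. Suppose $\nu(\ell^+)>\nu(\ell)$, and write $\nu(\ell^+)=\langle\ell^+,\tau\rangle$ with $\tau=\pm\tau^i$. Then $\xi\tau_j=\langle\ell^+-\ell,\tau\rangle>0$.

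In angle, $\ell^+$ is at least as close to $\tau$ as to $\pm\tau^j$. It thus lies on the same side of the axis $\mathbb R\tau^j$ as $\tau$, at an angle bounded away from zero. This gives $\xi\ell_j^+\ge\epsilon\|\ell^+\|$ with $\epsilon=\epsilon(n,c)>0$. So $\nu$ can increase only in steps which end in a fixed bounded set. □

## 5 Local Smoothing

### 5.1 The whole table outside the window is fixed

Denote the roughness by $|u|=(u^TKu)^{1/2}$. The smoother (A) never increases it. Nevertheless the learning loop can diverge.

**Theorem 1** *Let $K$ be admissible, $p,c>0$, $r\ge1$ and $n\ge24R$. For $r\ge4$, $n\ge16R$ is sufficient. For every $M$ there are a constant $D$ and a periodic query sequence, containing all $n$ points, with the following property. If*

$$|u(0)|\le M\quad\text{and}\quad\min_iu_i(0)>\max_iu^*_i+D,$$

*then under (A) and eq. (2) every update is a decrement, and every entry of the table grows by at least $c$ per period.*

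**Proof:** a) Let $m=\lfloor n/2\rfloor$. We first construct a set $C$ of queries, with mutual distances at least $R$, whose windows cover exactly the points other than $m$ and which satisfies

$$\sum_{j\in C}(j-m)<0. \tag{4}$$

On the left take $m-R,\,m-2R,\dots,m-sR$ with $s=\lfloor(m-1)/R\rfloor$. Since $sR\ge m-R$, these windows cover $1,\dots,m-1$. The distances from $m$ add up to $Rs(s+1)/2\ge m(m-R)/(2R)$.

On the right put $l=n-m$ and $q=\lceil l/w\rceil$, and take the points $m+t_i$ with

$$t_i=\min\{iw-r,\ l-(q-i)R\},\qquad i=1,\dots,q.$$

We have $qw+1\le m+2R$, and so $qR\le\frac23qw\le l$. Hence $t_1=R$. The gaps lie between $R$ and $w$, and $l-r\le t_q\le l$. These windows therefore cover $m+1,\dots,n$. The distances add up to at most $q(qw+1)/2<(m+2R)^2/(2w)$.

Thus eq. (4) holds if

$$\frac wR\ge\frac{(x+2)^2}{x(x-1)},\qquad x=\frac mR .$$

The right side decreases in $x$. It is below $3/2$ at $x=12$ and below $9/5$ at $x=8$. This covers both cases of the theorem.

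b) For the moment let every update be $\xi=-c$. Each step is then an affine map which commutes with the addition of lines. Define

$$\Phi(u)=p\,u^TKu+2c\sum_{j\in C}u_j .$$

For $j\in C$ the window $W_j$ contains no other point of $C$. By eq. (3), the step at $j$ therefore minimizes $\|v-u\|^2+\Phi(v)$ over the window. Its result $u^+$ satisfies

$$\Phi(u^+)+\|u^+-u\|^2\le\Phi(u). \tag{5}$$

Let $\Psi$ be one pass through $C$, and let $A$ be its linear part. Eq. (5) with $c=0$ gives $|Au|\le|u|$. In case of equality no step moves $u$, so $(Ku)_i=0$ for $i\ne m$. The entries of $Ku$ add up to zero, and hence $Ku=0$. By compactness modulo lines, $|Au|\le\theta|u|$ with some $\theta<1$.

So $\Psi$ has a fixed point modulo lines: $\Psi u^\circ=u^\circ+\ell$. Entry $m$ never changes, which means $\ell_i=\omega(i-m)$. Now

$$\Phi(u^\circ+\ell)-\Phi(u^\circ)=2c\,\omega\sum_{j\in C}(j-m),$$

and eqs. (4), (5) give $\omega\ge0$. If $\omega=0$, no step moves $u^\circ$. Then, for $i\neq m$, $p(Ku^\circ)_i$ equals $-c$ on $C$ and $0$ elsewhere. Multiplying by $i-m$ and summing contradicts eq. (4). Hence $\omega>0$.

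We have $\Psi^Nu=u^\circ+N\ell+A^N(u-u^\circ)$. Since $A-I$ annihilates lines, $\|A^{i+1}v-A^iv\|\le\text{const}\cdot\theta^i|v|$. Summation gives

$$\|\Psi^Nu-u-N\ell\|\le\text{const}\cdot|u-u^\circ|,\qquad|\Psi^Nu-u^\circ|\le\theta^N|u-u^\circ|, \tag{6}$$

with a constant independent of $N$.

c) Let $\Psi'$ be the mirror image of $\Psi$. Its drift is $\ell'_i=\omega(m'-i)$ with $m'=n+1-m>m$. Therefore $\ell+\ell'$ is the positive constant $\omega(m'-m)$.

One period consists of a pass through all $n$ points, then $N$ passes $\Psi$, then $N$ passes $\Psi'$. We may assume $M\ge|u^\circ|+1$. If $|u|\le M$, then by eq. (6) the period adds $N\omega(m'-m)$ to every entry, up to an error bounded independently of $N$. For large $N$ every entry gains at least $c$, and the roughness at the end is again at most $M$. Fix such an $N$.

The steps commute with the addition of lines. Within a period starting from $|u|\le M$, no entry therefore moves by more than some constant $D$. With this $D$ the table stays above the target forever, so eq. (2) does produce $\xi=-c$ at every step. □

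**Conclusion:** A correctly learned map can be lost for good after one sufficiently large downward jump of the target. Replacing the spline penalty by another admissible one, such as squared second differences, does not prevent this.

### 5.2 Three fixed points per side

Let $S_j$ be the $n\times n$ matrix of the smoother (T) at an interior query $j$.

**Theorem 2** *There is an absolute constant $C_0$ such that for all $p>0$, $r\ge1$ and $n\ge C_0r$, some finite product of the matrices $S_j$ has an eigenvalue of modulus greater than 1. The product can be chosen to contain every interior $j$. For $r=5$ this holds for all $p>0$ and $n\ge96$.*

The idea is to hold one point fixed and to smooth one side with adjacent windows and the other side with strongly overlapping ones. The two sides then bend differently, and a neighbor of the fixed point rises above it.

#### 5.2.1 Chains of cubics

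Let $\tilde K$ be the spline matrix of the $w+6$ points, $W$ the window and $\Gamma$ the six fixed points. Then $S_j$ acts by

$$u_W\leftarrow(I+p\tilde K_{WW})^{-1}(u_W-p\tilde K_{W\Gamma}u_\Gamma).$$

Since $\tilde K_{WW}$ is positive definite, $S_j$ is invertible and $T_j=\lim_kS_j^k$ exists. The limit fills the window with the natural spline through the six fixed points, as in Theorem 2 of [1]. It does not depend on $p$.

Define the one-sided slopes

$$\lambda^+u(\beta)=\tfrac14(-5u_\beta+6u_{\beta+1}-u_{\beta+2}),\qquad\lambda^-u(\alpha)=\tfrac14(5u_\alpha-6u_{\alpha-1}+u_{\alpha-2}).$$

For the samples of a cubic $P$, Taylor's formula gives

$$\lambda^\pm P=P'\pm\tfrac14P''-\tfrac1{12}P'''. \tag{7}$$

We say that $P$ *fits* $u$ at the left end $\alpha$, or at the right end $\beta$, if respectively

$$\begin{aligned}P(\alpha)&=u_\alpha,&P'(\alpha)-\tfrac7{24}P''(\alpha)&=\lambda^-u(\alpha),\\P(\beta)&=u_\beta,&P'(\beta)+\tfrac7{24}P''(\beta)&=\lambda^+u(\beta).\end{aligned} \tag{8}$$

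On $[j-R,j+R]$, the table $T_ju$ is the unique cubic which fits $u$ at both ends. Indeed, $P$ continues as a natural spline through $\beta,\beta+1,\beta+2$, with second derivative $M_1$ at $\beta+1$, exactly if $P(\beta)=u_\beta$ and

$$P''(\beta)+4M_1=6(u_\beta-2u_{\beta+1}+u_{\beta+2}),\qquad P'(\beta)=u_{\beta+1}-u_\beta-\tfrac13P''(\beta)-\tfrac16M_1 .$$

Eliminating $M_1$ gives the second line of eq. (8). The first line is its mirror image.

Let $2\le d\le w$ be an integer. A *chain* with shift $d$ and $N$ joints consists of $N+1$ cubics on intervals of length $2R$ with integer ends. Each interval lies $d$ to the right of the preceding one. Each cubic fits its successor at its own right end and its predecessor at its own left end. The total length is $L=Nd+2R$.

For the last cubic $P$ define, at the right end of the chain,

$$Y=P,\qquad\Lambda=P'+\tfrac7{24}P'',\qquad F=\Lambda-\lambda^-P=\tfrac{13}{24}P''+\tfrac1{12}P'''. \tag{9}$$

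**Lemma 1** *For $N\ge1$, the chains which fit the zero table at their left end form a plane. It has a basis of two chains with*

$$(Y,\Lambda,F)=(LG,\,2G,\,1)\quad\text{and}\quad(Y,\Lambda,F)=(-J,\,0,\,1), \tag{10}$$

*where $G,J>0$. In both of them the last cubic has $P'''>0$.*

The proof and formulas for $G$ and $J$ are given in Appendix A. By eq. (10), a chain which fits zero at both ends is zero. Moreover, all chains of Lemma 1 satisfy

$$Y=H\Lambda-JF,\qquad H=\frac L2+\frac J{2G}>0. \tag{11}$$

Two types of chain will be used. Type 1 has shift $w$ and an odd number $N_1$ of joints. Type 2 has shift 2 and $N_2=(N_1w+1)/2$ joints. Thus $L_2=L_1+1$.

**Lemma 2** *There is an odd $N_1$, independent of $r$, such that for every $r\ge1$*

$$13(J_2-J_1)>6H_1+19H_2. \tag{12}$$

*For $r=5$ one can take $N_1=3$.*

The general case is proved in Appendix B and the case $r=5$ in section 5.3.

#### 5.2.2 Proof of Theorem 2

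Take $N_1$ from Lemma 2, put $m=L_1$, and let $n\ge2m+6$. Renumber the table so that it contains the points $-2,\dots,2m+3$. Assume that every product of the $S_j$ has spectral radius at most 1.

a) Let $\mathcal M$ be the closed convex hull of all these products, including $I$. It is closed under multiplication and contains every $T_j$. Each $B\in\mathcal M$ satisfies $|\operatorname{tr}B|\le n$, and so do its powers. If $\rho_i$ are the eigenvalues of $B$, the function

$$\sum_{k\ge0}\operatorname{tr}(B^k)\zeta^k=\sum_i(1-\rho_i\zeta)^{-1}$$

therefore has no pole in $|\zeta|<1$. Hence every $B\in\mathcal M$ has spectral radius at most 1. (Convex hulls and traces are standard tools for the joint spectral radius, see Jungers 2009 [11].)

b) Let $B\in\mathcal M$ change only the entries in a set $V$. Suppose that $0$ is its only fixed point supported in $V$. Then the $V\times V$ block of $(I+B)/2$ has all its eigenvalues in the open unit disc. The powers of $(I+B)/2$ converge to a matrix $\bar B\in\mathcal M$. It maps $u$ to the unique fixed point of $B$ which agrees with $u$ outside $V$.

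c) Consider chains with shift $d$ and $N$ joints on $[\alpha,\beta]$, where $[\alpha-2,\beta+2]$ lies in the table. We claim that some $U\in\mathcal M$ has the following properties:

- It changes only the entries in $(\alpha,\beta)$.
- Their new values depend only on the six entries $\alpha-2,\alpha-1,\alpha,\beta,\beta+1,\beta+2$.
- On $[\beta-2R,\beta]$, $Uu$ equals the last cubic of the chain which fits $u$ at both ends.

For $N=0$ take $T_{\beta-R}$. For $N\ge1$ let $U'$ be the matrix for $[\alpha,\beta-d]$, and let $u$ be a fixed point of $B=T_{\beta-R}U'$.

On $[\beta-d-2R,\beta-d]$, the table $U'u$ is the last cubic $P$ of a chain which fits $u$ at $\alpha$ and $\beta-d$. On $[\beta-2R,\beta]$, the table $u$ is a cubic $Q$ which fits $U'u$ at both ends. Since $2\le d<2R$, the three entries fitted by $P$ on the right lie on $Q$, and the three fitted by $Q$ on the left lie on $P$. So $Q$ extends the chain, and the extended chain fits $u$ at $\alpha$ and $\beta$.

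If the six entries vanish, this chain is zero by Lemma 1. Then $u=0$ on $[\beta-2R,\beta]$. The six entries read by $U'$ therefore vanish too, and $u=0$ on $(\alpha,\beta)$. Thus b) applies, and $U=\bar B$ has the three properties.

d) Let $U_1$ be this matrix for type 1 on $[0,m]$. Let $U_2$ be the mirrored matrix for type 2 on $[m,2m+1]$, so that both chains end at $m$. Quantities of type 2 are measured in the mirrored direction.

Let $u$ be a fixed point of $U_1U_2$ supported in $(0,2m+1)$. The two matrices change disjoint sets of entries, so each of them fixes $u$. By c) we have $\Lambda_1=\lambda^+u(m)$ and $\Lambda_2=-\lambda^-u(m)$. Eq. (9) gives

$$Y_1=Y_2=u_m,\qquad F_1=F_2=\Lambda_1+\Lambda_2=:F. \tag{13}$$

With eq. (11) this becomes

$$F\Big(1-\frac{J_1}{H_1}-\frac{J_2}{H_2}\Big)=u_m\Big(\frac1{H_1}+\frac1{H_2}\Big).$$

The bracket on the left is negative, because eq. (12) implies $J_2>H_2$. If $u_m=0$, then $F=0$, both chains vanish, and $u=0$ by c).

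So b) applies to $U_1U_2$ with $V=(0,2m+1)\setminus\{m\}$. It yields $Z\in\mathcal M$ with

$$Zu=u_m\,\varphi\quad\text{for all }u\text{ supported in }(0,2m+1),$$

where $\varphi$ is the fixed point with this support and $\varphi_m=1$.

e) We show that $\varphi_{m+1}>1$. Let $u$ be the positive multiple of $\varphi$ with $F=-1$. Eqs. (11) to (13) give

$$\Lambda_1=\frac{J_2-J_1-H_2}{H_1+H_2}>\frac6{13},\qquad\Lambda_2=-1-\Lambda_1<-\frac{19}{13}.$$

Expand the chain of type 2 in the basis (10). The first coefficient is negative because $\Lambda_2<0$. The second is then negative because $Y_2>0$. Hence its last cubic $Q$ has $Q'''<0$. Evaluating $Q$ one unit before its end gives

$$u_{m+1}-u_m=-Q'+\tfrac12Q''-\tfrac16Q'''=-\Lambda_2+\tfrac{19}{13}F-\tfrac{15}{52}Q'''>0 .$$

f) The reflection $i\mapsto2m+1-i$ exchanges $m$ and $m+1$. The reflected construction gives $Z'\in\mathcal M$, and

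$$ZZ'\varphi=\varphi_{m+1}^2\,\varphi .$$

This contradicts a). So some product $\Pi$ of the $S_j$ has spectral radius above 1, and $\operatorname{tr}\Pi^k$ is unbounded.

Finally, let $\Omega$ be a product of all interior $S_j$. It is invertible, so by the Cayley-Hamilton theorem $I$ is a linear combination of $\Omega,\dots,\Omega^n$. Hence $|\operatorname{tr}(\Omega^i\Pi^k)|>n$ for some $i\ge1$ and some $k$. This product has an eigenvalue of modulus greater than 1 and contains every interior query. □

### 5.3 Example

The simulations in [1] use $n=100$ and $r=5$. Since $16R=96$, Theorem 1 applies. For Theorem 2 take $N_1=3$. The closed formulas of Appendix A give the following values, with decimals rounded.

| | type 1 | type 2 |
|---|---|---|
| $d,\ N,\ L$ | 11, 3, 45 | 2, 17, 46 |
| $a,\ b$ | 14, 206/37 | 464, 260/253 |
| $\gamma,\ \kappa$ | 371/6, 50.937 | 1378/3, 446.292 |
| $t_o,\ t_e$ | 8.626, 9.036 | 14.508, 32.867 |
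| $G$ | 16.8 | 32.4 |
| $J$ | 513.4 | 641.6 |
| $H$ | 37.8 | 32.9 |

The left side of eq. (12) exceeds 1600 and the right side is below 900. The proof needs $2\cdot45+6=96$ points, so Theorem 2 applies as well.

## 6 Consequences for a Realization

One might hope that the updates keep the unstable smoother under control.

**Corollary** *Under the assumptions of Theorem 2 there are a periodic query sequence, a nonzero complex-valued linear functional $\phi$ and a constant $D$ such that, with (T):*

1. *If $|\xi(k)|\le c$ for all $k$ and $|\phi(u(0))|>Dc$, the table diverges exponentially, whatever rule chooses the updates.*
2. *With the proportional rule $\xi=\eta(u_j^*-u_j)$ and any sufficiently small gain $\eta>0$, the table diverges exponentially for almost every $u(0)$.*

**Proof:** Repeat the product of Theorem 2. Let $\phi$ be a left eigenvector for an eigenvalue $\rho$ with $|\rho|>1$. One period maps $\phi(u)$ to $\rho\phi(u)$ plus a term of modulus at most $D_0c$, where $D_0$ depends only on the product and $\phi$. Statement 1 follows with $D=D_0/(|\rho|-1)$.

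Under the proportional rule one period is an affine map, whose linear part tends to the same product as $\eta\to0$. For small $\eta$ it still has an eigenvalue outside the unit circle. The corresponding component grows exponentially unless it starts at its fixed value, which happens only on a null set. □

In particular, let $\phi(u^*)\ne0$, which holds for almost every target. Then for all sufficiently small increments the sign rule diverges even from the perfectly learned table $u(0)=u^*$.

A simple safeguard is to clip each smoothed value to the range of the entries from which it was computed. Under eq. (2) the table then never leaves the smallest interval containing the initial entries and all numbers $u_i^*\pm c$. This guarantees boundedness only, not accuracy.

## 7 Conclusion

Local smoothing protects unvisited regions from being forgotten, but it gives up the unconditional boundedness of global smoothing. With three fixed points the smoother itself can amplify the table. Fixing all outside points makes the smoother reduce roughness, yet the table can still climb against its updates.

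These are worst-case results. The sequence of Theorem 2 is only shown to exist, and its period has not been estimated. The growth may be slow: in the example, $\varphi_{m+1}$ is about 1.0016. Nothing here contradicts the good behavior observed in [1] for random queries. The smallest unstable table size and other numbers of fixed points remain to be studied.

## Appendix A

**Proof of Lemma 1:** Let $P,Q$ be consecutive cubics. Write $P=y+\sigma s+\mu s^2/2+vs^3/6$, with $s$ measured from the center of its interval. Write $Q$ in the same way about its own center, with coefficients $\bar y,\bar\sigma,\bar\mu,\bar v$. The two intervals overlap in length $h=2R-d$.

Let $e=Q-P$, as a function of the distance $x$ from the middle of the overlap. By eqs. (7) and (8), the four conditions at the joint are

$$e(x)=(x^2-h^2/4)(e_2/2+e_3x/6)\quad\text{for some }e_2,e_3,$$

$$(24e'+7e'')\big|_{x=h/2}=Q''\big|_{x=h/2+2},\qquad(24e'-7e'')\big|_{x=-h/2}=P''\big|_{x=-h/2-2}.$$

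Here $e_3=\bar v-v$ and $e_2=\bar\mu-\mu-\frac d2(v+\bar v)$. The left sides of the last two equations are $\pm(12h+7)e_2+(2h^2+\frac72h)e_3$. Define

$$\varepsilon=\frac{h+4}{48h+26},\qquad a=4h^2+6h+R-2,\qquad b=\frac d2+\varepsilon,$$

$$\gamma=\frac{ad}2-\frac{d^2}8-\frac{h^2}{24},\qquad\delta=\frac{d^3}{24}+\frac{\varepsilon(d^2+h^2)}8,\qquad\kappa=\frac{\gamma d/2-\delta}b .$$

Note that $a>R>b>0$ and $\gamma,\delta>0$. The sum and the difference of the two equations give

$$a(\bar v-v)=\mu+\bar\mu,\qquad\bar\mu-\mu=b(v+\bar v). \tag{14}$$

The relations $e'(0)=-e_3h^2/24$ and $e(0)=-e_2h^2/8$ then give

$$\bar\sigma-\sigma=\gamma(\bar v-v),\qquad\bar y-y=\tfrac d2(\sigma+\bar\sigma)-\delta(v+\bar v). \tag{15}$$

Eqs. (14), (15) are equivalent to the four conditions. Since $a\ne b$, they determine $Q$ from $P$, so the chains form a four-dimensional space.

Number the cubics by $i=-N/2,\dots,N/2$. Put $z=\sqrt{ab}$ and $\tanh(\vartheta/2)=\sqrt{b/a}$. Substitution shows that the space is spanned by the straight lines and by the two chains

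$$P_i=\mu_i(\kappa+s^2/2)+v_i(\gamma s+s^3/6)$$

with $(\mu_i,v_i)=(z\cosh i\vartheta,\sinh i\vartheta)$ for the *even* chain and $(\mu_i,v_i)=(z\sinh i\vartheta,\cosh i\vartheta)$ for the *odd* chain.

In both chains the last cubic has $\mu,v>0$. Its ratio $t=\mu/v$ is $t_e=z\coth(N\vartheta/2)$ or $t_o=z\tanh(N\vartheta/2)$, respectively. Eq. (9) reads

$$\begin{aligned}Y/v&=(\kappa+R^2/2)\,t+\gamma R+R^3/6,\\24\Lambda/v&=(24R+7)\,t+24\gamma+12R^2+7R,\\24F/v&=13t+13R+2.\end{aligned} \tag{16}$$

Divide each chain by its $F>0$ and add the line which makes it fit zero at the left end. By symmetry this gives eq. (10) with

$$G=\frac\Lambda F\Big|_{t=t_e},\qquad J=\frac{L\Lambda-2Y}F\Big|_{t=t_o}. \tag{17}$$

Clearly $G>0$. For the odd chain, eq. (16) and $L/2=Nd/2+R$ give $L\Lambda/2-Y>Nd\gamma v/2-\kappa\mu$. Summing the second equation of (14) over all joints yields $\mu\le Nbv$. Since $\kappa<\gamma d/(2b)$, we obtain $J>0$. □

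## Appendix B

**Proof of Lemma 2:** By eq. (16), the ratio $\Lambda/F$ equals

$$g(t)=\frac{24R+7}{13}+\frac E{13t+13R+2},\qquad E=24\gamma-12R^2-\frac{48R+14}{13}.$$

The constants of the two types are:

| | $a$ | $b$ | $24\gamma$ |
|---|---|---|---|
| type 1 | $R+8$ | $R-16/37$ | $12R^2+192R-100$ |
| type 2 | $16R^2-19R+2$ | in $(1,\,64/61]$ | $380R^2-448R+32$ |

For $R\ge2$ both types have $R\le z\le4.1R$. Also $0<E_1<189R-100$ and $E_2>368R^2-452R$. We claim that

$$g_2(z_2)-g_1(z_1)\ge R. \tag{18}$$

For $R\ge3$ the difference exceeds $(368R-452)/67-(189R-100)/(26R)$. This expression minus $R$ is positive at $R=3$ and increasing from there on. For $R=2$, the second terms of $g_2(z_2)$ and $g_1(z_1)$ are above 6.08 and below 3.47. This proves eq. (18).

Now let $N_1\to\infty$. All the following estimates are uniform in $R$ and hold for both types. We have

$$N\vartheta/2\ge Nb/z\ge Nd/(8.2R)\ge N_1/9,$$

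so $t_e/z$ and $t_o/z$ tend to 1. Further, $\gamma$ and $\kappa$ are $O(R^2)$. Hence $Y/F=O(R^2)$ in eq. (16), and $g(z)$ lies between two positive constant multiples of $R$.

Since $L\ge N_1R$, eqs. (17) and (11) give

$$G=g(z)+o(R),\qquad J/L=g(z)+o(R),\qquad H/L=1+o(1).$$

With $L_2/L_1\to1$, eq. (18) and $R\ge2$, it follows that

$$\frac{13(J_2-J_1)-6H_1-19H_2}{L_1}\ge13R-25+o(R)\ge\frac R2+o(R).$$

This is positive for all $R$ once $N_1$ exceeds an absolute constant. □

## References

[1] M. Heiss. Inverse passive learning of an input-output-map through update-spline-smoothing. *IEEE Trans. Automatic Control* 39, 1994.

[2] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26, 229–235, 1970.

[3] R. Meshulam. On products of contractions. *Discrete Math.* 154, 1996.

[4] H. H. Bauschke and T. T. Tung. On a result by Meshulam. arXiv:2506.22553, 2025.

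[5] D. Reem and Y. Censor. On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging. arXiv:2607.25797, 2026.

[6] M. Heiss. Online learning or tracking of discrete input-output maps. *IEEE Trans. Systems, Man, and Cybernetics A* 27, 657–668, 1997.

[7] D. Liberzon and A. S. Morse. Basic problems in stability and design of switched systems. *IEEE Control Systems Magazine* 19(5), 1999.

[8] G. P. Harmer and D. Abbott. Losing strategies can win by Parrondo's paradox. *Nature* 402, 864, 1999.

[9] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.* 2, 199–222, 1969.

[10] C. de Boor. *A Practical Guide to Splines.* Springer, 1978.

[11] R. Jungers. *The Joint Spectral Radius: Theory and Applications.* Springer, 2009.
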